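# A Short Regret Analysis of Queueing Bandits With Linear Reward & Quadratic Workload Fairness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Xie, and Lui proposed the QLBF-UCB algorithm, which divides a server's capacity among queues with unknown rewards and arrivals while penalizing unequal queue lengths. Their main theorem bounds its regret over $T$ rounds by $O(\sqrt T\log T)$. We give a short, self-contained proof of this guarantee for the same algorithm, under the same assumptions, and with the same probability. The proof shows that the algorithm's confidence bands act on its decision only through a perturbed mean arrival vector, and that the perturbation costs only its square. No uniform estimate of a distribution function is needed, and the fairness term of the bound improves from $O(\sqrt{T\log T})$ to $O(\log^2T)$. Our bound holds for all parameters and horizons. It implies the published inequality, constants included, under three explicit conditions that every instance meets for large $T$. We also show that the published inequality is false if any one of these conditions is removed.**

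***Index Terms*—Fairness, linear bandits, queueing problems, regret analysis.**

## I. Introduction

Schedulers in edge computing, wireless networks, and crowdsourcing often split a limited capacity among queues whose rewards and arrivals are unknown. Wang, Xie, and Lui [1] modeled this task as QLBF (*Queueing Linear Bandits with nonlinear Fairness guarantee*) and designed the QLBF-UCB algorithm for it. Their main result [1, Theorem 1] is a regret upper bound of order $\sqrt T\log T$.

Most of their proof concerns the fairness penalty. It confines each arrival distribution to a band using the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. It then expands the expected penalty into single and double integrals by induction on the number of queues, derives a lower confidence bound, and estimates the gap between that bound and the true penalty.

A toy example shows why this gap need not be estimated. Queue $Q_a$ is longer than queue $Q_b$ by $N$ jobs, both have the same deterministic arrivals, and one job can be served. The penalty is the variance of the two resulting lengths. Table I shows the effect of misjudging the arrivals of $Q_a$ by $\varepsilon$.

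TABLE I
Estimation Errors in a Two-Queue Example

| Action | True penalty | Estimated minus true penalty |
|---|---|---|
| Serve $Q_a$ | $(N-1)^2/4$ | $\varepsilon(N-1)/2+\varepsilon^2/4$ |
| Serve $Q_b$ | $(N+1)^2/4$ | $\varepsilon(N+1)/2+\varepsilon^2/4$ |

Each error grows with the backlog $N$. However, only their difference affects the decision, and the difference is $\varepsilon$.

Our proof therefore compares actions with each other, in two deterministic steps. First, the error in a comparison with the chosen action is bounded by a linear term that comes from a perturbed arrival mean (Lemma 1). Second, comparing with the point two thirds of the way to the optimal action turns this term into a square (Lemma 3). Hoeffding's inequality for sample means then suffices. We use neither the DKW inequality nor the integral expansion, and we never need the fairness index to be a valid confidence bound. The standard linear bandit estimates, which [1] cites, are proved here in full.

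The inequality printed in [1, Theorem 1] cannot be proved for all parameters, because it has counterexamples (Proposition 1). For instance, it does not depend on the size of the arrivals. Our Theorem 1 is a corrected bound that holds without restriction. It gives the claimed expected regret (Corollary 2), and it gives the printed inequality for every instance once $T$ passes explicit thresholds (Corollary 3). The minimax lower bound of [1] is a separate result that we do not discuss.

Section II reviews related work. Sections III and IV describe the model and the algorithm. Section V states the regret bounds, Section VI proves all statements, and Section VII concludes.

## II. Related Works

Krishnasamy et al. [2] studied the learning of service rates in queues, and Bae et al. [3] studied a contextual version. Both measure regret in queue length, whereas QLBF measures it in utility against a one-step greedy benchmark. The only earlier analysis of QLBF-UCB that we know is [1], from which we take the model and the algorithm.

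Our treatment of the reward is standard. Lemma 2 follows Abbasi-Yadkori et al. [4] (see also [5, Chs. 19–20]), who use the method of mixtures [6]. As in Carpentier et al. [7], we sum confidence widths through the updated design matrix. Baumgärtner et al. [8] analyzed optimism for a known loss composed with an unknown linear model. They assume a uniformly Lipschitz loss, whereas the slope of the QLBF penalty grows with the backlog. Ben Yahmed et al. [9] analyzed LinUCB without valid confidence sets. They need a curved action set, whereas ours is a polytope and the curvature lies in the utility.

Three familiar ideas enter our treatment of fairness. Fixing an inner optimizer in order to compare outer values is the envelope argument associated with Danskin [10]. Anderson [11] integrated a band around a distribution function to bound a mean. The principle that a parameter error in a quadratic problem costs only its square is known from certainty equivalent control, e.g., Mania et al. [12]. Our contribution is to show that these ideas reduce the fairness analysis of QLBF-UCB to two short computations.

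## III. Model and Problem Formulation

This section recalls the model of [1]. For a positive semidefinite matrix $\boldsymbol M$, write $\|\boldsymbol v\|_{\boldsymbol M}\triangleq(\boldsymbol v^\top\boldsymbol M\boldsymbol v)^{1/2}$. Logarithms are natural, and $x^+\triangleq\max\{x,0\}$.

### A. Queueing Model

There are $K$ queues. The arrival vectors $\boldsymbol\Lambda_t\in[0,b]^K$ are independent and identically distributed over time, with independent entries and unknown mean $\boldsymbol m$. Let $\hat{\boldsymbol m}_n$ be the average of the first $n$ of them. Under allocations $\boldsymbol A_t$, the queue lengths are $\boldsymbol L_0=\boldsymbol 1$ and $\boldsymbol L_t=\boldsymbol L_{t-1}+\boldsymbol\Lambda_t-\boldsymbol A_t$. Stability is not assumed.

### B. Action and Feedback

In slot $t$, the server picks $\boldsymbol A_t$ from the convex set

$$\mathcal A_t\triangleq\{\boldsymbol A:\boldsymbol 0\le\boldsymbol A\le\boldsymbol L_{t-1},\ \|\boldsymbol A\|_1\le c\}.$$

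It then observes $\boldsymbol\Lambda_t$ and the reward $R_t=\boldsymbol A_t^\top\boldsymbol\mu^*+\eta_t$. The unknown vector $\boldsymbol\mu^*\in\mathbb R_+^K$ satisfies $\|\boldsymbol\mu^*\|_2\le d$. The noise is $g$-subgaussian for some $g>0$: conditionally on the past and on $\boldsymbol A_t$, we have $\mathbb E[e^{\theta\eta_t}]\le e^{g^2\theta^2/2}$ for all real $\theta$.

### C. Fairness and Utility Function

Nonnegative weights $\boldsymbol w_t$ are revealed before $\boldsymbol A_t$ is chosen. Put $w\triangleq\max_{k,t}w_{k,t}$. Let $V(\boldsymbol v)\triangleq\frac1K\sum_kv_k^2-(\frac1K\sum_kv_k)^2$ be the variance of the entries of $\boldsymbol v$, and let $\circ$ be the entrywise product. Given $\xi\ge0$, define the symmetric positive semidefinite matrix $\boldsymbol Q_t$ by

$$\|\boldsymbol v\|_{\boldsymbol Q_t}^2=V(\boldsymbol w_t\circ\boldsymbol v)+\xi\|\boldsymbol w_t\circ\boldsymbol v\|_2^2 .$$

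It follows that

$$\|\boldsymbol v\|_{\boldsymbol Q_t}^2\le(1+K\xi)\,w^2\|\boldsymbol v\|_\infty^2. \tag{1}$$

The penalty of action $\boldsymbol A$ under arrivals $\boldsymbol x$ is $\bar V_t(\boldsymbol x;\boldsymbol A)\triangleq\|\boldsymbol L_{t-1}-\boldsymbol A+\boldsymbol x\|_{\boldsymbol Q_t}^2$. With a factor $s\ge0$, the expected penalty and the utility are

$$P_t(\boldsymbol A)\triangleq\mathbb E_{\boldsymbol\Lambda_t}\bar V_t(\boldsymbol\Lambda_t;\boldsymbol A),\qquad u_t(\boldsymbol A)\triangleq\boldsymbol A^\top\boldsymbol\mu^*-sP_t(\boldsymbol A).$$

### D. Online Learning Problem

Let $\boldsymbol A_t^*$ maximize $u_t$ over $\mathcal A_t$. The instantaneous and cumulative regrets are

$$\mathrm{reg}_t\triangleq u_t(\boldsymbol A_t^*)-u_t(\boldsymbol A_t)\ge0,\qquad \mathrm{Reg}_T\triangleq\sum_{t=1}^T\mathrm{reg}_t .$$

## IV. The QLBF-UCB Algorithm

We first state the selection rule. We then give its two indices, each with the one lemma that the analysis needs.

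### A. The Selection Rule

The algorithm [1, Algorithm 1] has parameters $\lambda>0$ and $\delta\in(0,1)$. With any fixed rule for ties, it selects

$$\boldsymbol A_t\in\arg\max_{\boldsymbol A\in\mathcal A_t}\left\{\mathrm{UCB}_t^R(\boldsymbol A)-s\,\mathrm{LCB}_t^{\mathrm{fair}}(\boldsymbol A)\right\}. \tag{2}$$

### B. The Index Expressions

*The fairness index:* Let $\hat F_n^{(k)}$ be the empirical distribution function of the first $n$ arrivals to queue $k$. Define

$$\gamma_n\triangleq\frac{\log(2K(n+T)^2)}{2n},\qquad \hat L_n^{(k)}\triangleq\max\{\hat F_n^{(k)}-\sqrt{\gamma_n},0\},\qquad \hat U_n^{(k)}\triangleq\min\{\hat F_n^{(k)}+\sqrt{\gamma_n},1\}.$$

Initially $\hat L_0^{(k)}=0$ and $\hat U_0^{(k)}=1$. Any other fixed initial band within $[0,1]$ would serve equally well.

The partial derivative of $\bar V_t(\cdot\,;\boldsymbol A)$ in coordinate $k$, at the point whose $k$th entry is $x$ and whose other entries are $b$, is

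$$h_k(x;\boldsymbol A)=2[\boldsymbol Q_t(\boldsymbol L_{t-1}-\boldsymbol A+b\boldsymbol 1)]_k+2[\boldsymbol Q_t]_{kk}(x-b). \tag{3}$$

It is nondecreasing in $x$. Let $q_k(\boldsymbol A)$ be its zero, clipped to $[0,b]$. If $[\boldsymbol Q_t]_{kk}=0$, then $h_k\equiv0$ and any $q_k\in[0,b]$ may be used. The index [1, Eq. (9)] is

$$\begin{aligned}\mathrm{LCB}_t^{\mathrm{fair}}(\boldsymbol A)\triangleq{}&\bar V_t(b\boldsymbol 1;\boldsymbol A)+C_t\\&-\sum_{k=1}^K\left[\int_0^{q_k(\boldsymbol A)}\hat L_{t-1}^{(k)}(x)h_k(x;\boldsymbol A)\,dx+\int_{q_k(\boldsymbol A)}^b\hat U_{t-1}^{(k)}(x)h_k(x;\boldsymbol A)\,dx\right].\end{aligned} \tag{4}$$

Here $C_t=\sum_{i<j}2[\boldsymbol Q_t]_{ij}\int_0^b\hat U_{t-1}^{(i)}\int_0^b\hat U_{t-1}^{(j)}$ collects the double integrals. It does not depend on $\boldsymbol A$.

*Lemma 1:* In each slot $t$, there is a vector $\tilde{\boldsymbol m}_t\in[0,b]^K$ such that, for all $\boldsymbol A$,

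$$\mathrm{LCB}_t^{\mathrm{fair}}(\boldsymbol A)-\mathrm{LCB}_t^{\mathrm{fair}}(\boldsymbol A_t)\le P_t(\boldsymbol A)-P_t(\boldsymbol A_t)-2(\boldsymbol A-\boldsymbol A_t)^\top\boldsymbol Q_t(\tilde{\boldsymbol m}_t-\boldsymbol m).$$

For $t\ge2$, it satisfies $\|\tilde{\boldsymbol m}_t-\hat{\boldsymbol m}_{t-1}\|_\infty\le b\sqrt{\gamma_{t-1}}$.

Lemma 1 holds on every sample path, whether or not the bands contain the true distribution functions. As in Table I, the queue lengths have canceled from the error term. We write $\boldsymbol e_t\triangleq\tilde{\boldsymbol m}_t-\boldsymbol m$.

*The reward index:* Define

$$\boldsymbol W_n\triangleq\lambda\boldsymbol I+\sum_{l\le n}\boldsymbol A_l\boldsymbol A_l^\top,\qquad\hat{\boldsymbol\mu}_n\triangleq\boldsymbol W_n^{-1}\sum_{l\le n}R_l\boldsymbol A_l,\qquad G_n\triangleq\log\frac{\det\boldsymbol W_n}{\lambda^K}.$$

Let $\Psi(x)\triangleq\sqrt\lambda\,d+g\sqrt{2\log(1/\delta)+x}$ and $\sqrt{\beta_t}\triangleq\Psi(G_{t-1})$. The index [1, Eq. (12)] is

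$$\mathrm{UCB}_t^R(\boldsymbol A)\triangleq\boldsymbol A^\top\hat{\boldsymbol\mu}_{t-1}+\sqrt{\beta_t}\,\|\boldsymbol A\|_{\boldsymbol W_{t-1}^{-1}}.$$

We denote the width of the chosen action, and the amount by which the estimation error exceeds the confidence radius, by

$$x_t\triangleq\|\boldsymbol A_t\|_{\boldsymbol W_{t-1}^{-1}},\qquad\rho_t\triangleq\left(\|\hat{\boldsymbol\mu}_{t-1}-\boldsymbol\mu^*\|_{\boldsymbol W_{t-1}}-\sqrt{\beta_t}\right)^+ .$$

Since $\boldsymbol W_{t-1}\succeq\lambda\boldsymbol I$, every feasible action satisfies $\|\boldsymbol A\|_{\boldsymbol W_{t-1}^{-1}}\le c/\sqrt\lambda$.

*Lemma 2 (cf. [4]):* Let $\Gamma\triangleq K\log\left(1+\frac{Tc^2}{K\lambda}\right)$.

(i) With probability at least $1-\delta$, we have $\rho_t=0$ for all $t$. Also, $\mathbb E[\rho_t]\le g\delta$ for each $t$.

(ii) On every sample path, $\sqrt{\beta_t}\le\Psi(\Gamma)$ for $t\le T$, and $\sum_{t=1}^Tx_t\le\sqrt{T\Gamma}+c\Gamma/\sqrt\lambda$.

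## V. Regret Analysis

We first state our regret bounds and then compare them with the published inequality.

### A. Regret Upper Bound

The analysis rests on a deterministic bound for a single slot.

*Lemma 3:* In each slot $t$,

$$\mathrm{reg}_t\le3\sqrt{\beta_t}\,x_t+3s\|\boldsymbol e_t\|_{\boldsymbol Q_t}^2+3c\rho_t/\sqrt\lambda .$$

The last term vanishes with high probability. The arrival error is squared, so its sum behaves like a harmonic series.

*Theorem 1:* Let $\kappa\triangleq b^2(1+K\xi)$ and $\ell\triangleq\log(8KT^2)$. For every instance and every $T\ge1$, with probability at least $1-\delta-1/(2T)$, QLBF-UCB satisfies

$$\mathrm{Reg}_T\le3\left(\sqrt{T\Gamma}+\frac{c\Gamma}{\sqrt\lambda}\right)\Psi(\Gamma)+3\kappa sw^2\min\left\{\ell^2,\sqrt{8T\ell}\right\}. \tag{5}$$

The fairness term is $O(\log^2T)$ even if the queues grow without bound. Because Lemma 3 holds on every path, we also obtain the expected regret stated in [1, Corollary 2].

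*Corollary 2:* Let $\delta=1/(2T)$, and let the weights be bounded by a constant $w$. Then $\mathbb E[\mathrm{Reg}_T]$ is at most the right side of (5) plus $\frac32(\kappa sw^2+cg/\sqrt\lambda)$. In particular, $\mathbb E[\mathrm{Reg}_T]=O(\sqrt T\log T)$.

### B. Comparison With the Published Bound

Put $\Gamma'\triangleq K\log\left(1+\frac{Tc^2}{K^2\lambda}\right)$. In our notation, [1, Theorem 1] asserts that, with probability at least $1-\delta-1/(2T)$,

$$\mathrm{Reg}_T\le6\sqrt{\max\{cd,1\}\,T\Gamma'}\;\Psi(\Gamma')+12sw^2\sqrt{2T\log(2KT)}. \tag{6}$$

*Corollary 3:* Inequality (5) implies (6) whenever the following three conditions hold:

- (C1) $\kappa\le1$ or $\kappa\ell^2\le4\sqrt{2T\log(2KT)}$;
- (C2) $K^4\lambda\le Tc^2$;
- (C3) $9c^2\Gamma\le T\lambda\max\{cd,1\}$.

Moreover, if $\lambda\ge c^2$, then for every $T$ it implies the version of (6) in which $\Gamma'$ is replaced by $\Gamma$ and $s$ by $\kappa s$.

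Since $\ell$ and $\Gamma$ grow logarithmically in $T$, every instance meets (C1)–(C3) for all large $T$. They already hold in the default experiment of [1], where $K=5$, $b=\lambda=1$, $\xi=0.1$, $c\approx3.715$, $d\ge1.59$, and $T=1000$. The next result shows that the restriction comes from (6) itself.

*Proposition 1:* For every $T$ and $\delta$, there are instances on which QLBF-UCB violates (6) with probability one. For large $T$, such an instance can be chosen to satisfy any two of (C1)–(C3).

Regarding the fairness term, the proof of [1, Lemma 3] discards the contribution of the single integrals as nonpositive. When the bands are valid, that contribution is in fact nonnegative, and by (3) it can grow with the queue lengths. Lemma 1 makes it unnecessary to bound it.

## VI. Proofs of Lemmas and Theorems

We use two classical probability inequalities.

- *Hoeffding's inequality* [13]: if $\bar X$ is the average of $n$ independent variables in $[0,b]$, then $\mathbb P(|\bar X-\mathbb E\bar X|>ba)\le2e^{-2na^2}$ for $a>0$.
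- *Ville's maximal inequality* [5, Ch. 3]: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_nM_n>1/\delta)\le\delta$.

Subsections A–D contain the whole proof of Theorem 1.

### A. Proof of Lemma 1

Let $f_k$ equal $\hat L_{t-1}^{(k)}$ on $[0,q_k(\boldsymbol A_t)]$ and $\hat U_{t-1}^{(k)}$ on the rest of $[0,b]$. Define

$$\tilde m_{k,t}\triangleq b-\int_0^bf_k(x)\,dx\in[0,b].$$

For $t\ge2$, we have $\hat m_{k,t-1}=b-\int_0^b\hat F_{t-1}^{(k)}$ and $|f_k-\hat F_{t-1}^{(k)}|\le\sqrt{\gamma_{t-1}}$. This proves the second claim.

The $k$th bracket in (4) uses the lower edge of the band where $h_k<0$ and the upper edge where $h_k>0$. Since $f_k$ lies in the band, the bracket is at least $\int_0^bf_k(x)h_k(x;\boldsymbol A)\,dx$, with equality at $\boldsymbol A=\boldsymbol A_t$.

Put $\boldsymbol\Delta=\boldsymbol A-\boldsymbol A_t$ and $\boldsymbol y=\boldsymbol L_{t-1}-\boldsymbol A_t$. By (3), $h_k(x;\boldsymbol A)-h_k(x;\boldsymbol A_t)=-2[\boldsymbol Q_t\boldsymbol\Delta]_k$. Hence

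$$\begin{aligned}\mathrm{LCB}_t^{\mathrm{fair}}(\boldsymbol A)-\mathrm{LCB}_t^{\mathrm{fair}}(\boldsymbol A_t)&\le\|\boldsymbol\Delta\|_{\boldsymbol Q_t}^2-2\boldsymbol\Delta^\top\boldsymbol Q_t(\boldsymbol y+b\boldsymbol 1)+2\sum_k[\boldsymbol Q_t\boldsymbol\Delta]_k\int_0^bf_k\\&=\|\boldsymbol\Delta\|_{\boldsymbol Q_t}^2-2\boldsymbol\Delta^\top\boldsymbol Q_t(\boldsymbol y+\tilde{\boldsymbol m}_t).\end{aligned}$$

Expanding the square in $P_t$ gives

$$P_t(\boldsymbol A)-P_t(\boldsymbol A_t)=\|\boldsymbol\Delta\|_{\boldsymbol Q_t}^2-2\boldsymbol\Delta^\top\boldsymbol Q_t(\boldsymbol y+\boldsymbol m).$$

Subtracting proves the first claim. ∎

### B. Proof of Lemma 2

(i) Let $\boldsymbol S_n=\sum_{l\le n}\eta_l\boldsymbol A_l$. For each $\boldsymbol\theta\in\mathbb R^K$, the noise assumption makes

$$\exp\Big(\boldsymbol\theta^\top\boldsymbol S_n/g-\tfrac12\sum_{l\le n}(\boldsymbol\theta^\top\boldsymbol A_l)^2\Big)$$

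a nonnegative supermartingale starting at $1$. So is its average over $\boldsymbol\theta\sim\mathcal N(\boldsymbol 0,\lambda^{-1}\boldsymbol I)$. By completing the square, this average is

$$M_n=\Big(\frac\lambda{2\pi}\Big)^{K/2}\int e^{\boldsymbol\theta^\top\boldsymbol S_n/g-\|\boldsymbol\theta\|_{\boldsymbol W_n}^2/2}\,d\boldsymbol\theta=\exp\left(\frac{\|\boldsymbol S_n\|_{\boldsymbol W_n^{-1}}^2}{2g^2}-\frac{G_n}2\right).$$

Since $\hat{\boldsymbol\mu}_n-\boldsymbol\mu^*=\boldsymbol W_n^{-1}(\boldsymbol S_n-\lambda\boldsymbol\mu^*)$ and $\boldsymbol W_n\succeq\lambda\boldsymbol I$,

$$\|\hat{\boldsymbol\mu}_n-\boldsymbol\mu^*\|_{\boldsymbol W_n}\le\sqrt\lambda\,d+g\sqrt{2\log M_n+G_n}.$$

Subadditivity of the square root gives $\rho_{n+1}\le g\sqrt{2(\log(\delta M_n))^+}$. Ville's inequality now proves the first claim. Since $2\log z\le z^2$, we also have $\rho_{n+1}\le g\delta M_n$, which proves the second.

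(ii) The rank-one update gives $\det\boldsymbol W_t=(1+x_t^2)\det\boldsymbol W_{t-1}$. Also, $\operatorname{tr}\boldsymbol W_T\le K\lambda+Tc^2$. The AM–GM inequality for the eigenvalues therefore yields

$$\sum_{t=1}^T\log(1+x_t^2)=G_T\le\Gamma .$$

As $G_n$ is nondecreasing, $\sqrt{\beta_t}\le\Psi(\Gamma)$. Put $v_t=x_t^2/(1+x_t^2)\le\log(1+x_t^2)$. Then $\sum_tv_t\le\Gamma$ and

$$x_t=\frac{x_t}{1+x_t^2}+x_tv_t\le\sqrt{v_t}+\frac c{\sqrt\lambda}\,v_t .$$

Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

### C. Proof of Lemma 3

Let $B(\boldsymbol A)=\mathrm{UCB}_t^R(\boldsymbol A)-\boldsymbol A^\top\boldsymbol\mu^*$. For every $\boldsymbol A\in\mathcal A_t$, the Cauchy–Schwarz inequality gives

$$-\frac{c\rho_t}{\sqrt\lambda}\le B(\boldsymbol A)\le2\sqrt{\beta_t}\,\|\boldsymbol A\|_{\boldsymbol W_{t-1}^{-1}}+\frac{c\rho_t}{\sqrt\lambda}.$$

The selection rule (2) and Lemma 1 then give

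$$\begin{aligned}u_t(\boldsymbol A)-u_t(\boldsymbol A_t)&\le B(\boldsymbol A_t)-B(\boldsymbol A)-2s(\boldsymbol A-\boldsymbol A_t)^\top\boldsymbol Q_t\boldsymbol e_t\\&\le2\sqrt{\beta_t}\,x_t+\frac{2c\rho_t}{\sqrt\lambda}-2s(\boldsymbol A-\boldsymbol A_t)^\top\boldsymbol Q_t\boldsymbol e_t .\end{aligned} \tag{7}$$

Put $\boldsymbol D=\boldsymbol A_t^*-\boldsymbol A_t$ and take $\boldsymbol A=\boldsymbol A_t+\frac23\boldsymbol D$, which is feasible by convexity. The function $\theta\mapsto u_t(\boldsymbol A_t+\theta\boldsymbol D)$ is a quadratic whose $\theta^2$ coefficient is $-s\|\boldsymbol D\|_{\boldsymbol Q_t}^2$. So the left side of (7) equals $\frac23\mathrm{reg}_t+\frac29s\|\boldsymbol D\|_{\boldsymbol Q_t}^2$. Multiplying by $\frac32$, we obtain

$$\mathrm{reg}_t\le3\sqrt{\beta_t}\,x_t+\frac{3c\rho_t}{\sqrt\lambda}-2s\boldsymbol D^\top\boldsymbol Q_t\boldsymbol e_t-\frac s3\|\boldsymbol D\|_{\boldsymbol Q_t}^2 .$$

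The last two terms sum to $3s\|\boldsymbol e_t\|_{\boldsymbol Q_t}^2-\frac s3\|\boldsymbol D+3\boldsymbol e_t\|_{\boldsymbol Q_t}^2\le3s\|\boldsymbol e_t\|_{\boldsymbol Q_t}^2$. ∎

### D. Proof of Theorem 1

Let $E$ be the event that $\|\hat{\boldsymbol m}_n-\boldsymbol m\|_\infty\le b\sqrt{\gamma_n}$ for all $1\le n<T$. By Hoeffding's inequality,

$$\mathbb P(E^c)\le\sum_{n=1}^{T-1}2Ke^{-2n\gamma_n}=\sum_{n=1}^{T-1}\frac1{(n+T)^2}\le\int_T^{2T}\frac{dx}{x^2}=\frac1{2T}.$$

We always have $\|\boldsymbol e_t\|_\infty\le b$. On $E$, Lemma 1 also gives $\|\boldsymbol e_{n+1}\|_\infty^2\le4b^2\gamma_n\le2b^2\ell/n$ for $1\le n<T$. By (1), on $E$,

$$\sum_{t=1}^T\|\boldsymbol e_t\|_{\boldsymbol Q_t}^2\le\kappa w^2\left(1+\sum_{n=1}^{T-1}\min\Big\{1,\frac{2\ell}n\Big\}\right)\le\kappa w^2\min\left\{\ell^2,\sqrt{8T\ell}\right\}. \tag{8}$$

For the bound $\ell^2$, use $2\sum_{n<T}1/n\le2\log(2T)\le\ell-\log2$ and $\ell\log2\ge1$. For the bound $\sqrt{8T\ell}$, use $\min\{1,a\}\le\sqrt a$, $\sum_{n<T}n^{-1/2}\le2\sqrt T-1$, and $2\ell\ge1$.

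By Lemma 2(i), with probability at least $1-\delta-1/(2T)$, the event $E$ occurs and all $\rho_t$ vanish. Summing Lemma 3 over $t$ and applying Lemma 2(ii) and (8) gives (5). ∎

### E. Proof of Corollary 2

Sum Lemma 3 over $t$ and take expectations. Lemma 2(ii) always holds, and (8) holds on $E$. On $E^c$, the left side of (8) is at most $T\kappa w^2$, so this event adds at most $\frac32\kappa sw^2$. By Lemma 2(i), the terms containing $\rho_t$ add at most $3cg\delta T/\sqrt\lambda=\frac32cg/\sqrt\lambda$. Finally, $\Gamma$, $\ell$, and $\Psi(\Gamma)^2$ are all $O(\log T)$. ∎

### F. Proof of Corollary 3

Since $\ell\le4\log(2KT)$, we have $3\sqrt{8T\ell}\le12\sqrt{2T\log(2KT)}$. Thus the second term of (5) is always at most $\kappa$ times that of (6). Under (C1), it is at most that of (6).

Put $z=Tc^2/(K^2\lambda)$. Condition (C2) says $K\le\sqrt z$, so $1+Kz\le(1+z)^{3/2}$ and $\Gamma\le\frac32\Gamma'$. Hence

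$$\sqrt{\Gamma}\,\Psi(\Gamma)\le\tfrac32\sqrt{\Gamma'}\,\Psi(\Gamma').$$

Condition (C3) gives $\sqrt{T\Gamma}+c\Gamma/\sqrt\lambda\le\frac43\sqrt{\max\{cd,1\}T\Gamma}$. As $3\cdot\frac43\cdot\frac32=6$, the first term of (5) is at most that of (6).

For the last claim, let $\lambda\ge c^2$. Then $\Gamma\le Tc^2/\lambda\le T$, so $c\Gamma/\sqrt\lambda\le\sqrt{T\Gamma}$. The first term of (5) is therefore at most $6\sqrt{T\Gamma}\,\Psi(\Gamma)$. ∎

### G. Proof of Proposition 1

Fix $T$ and $\delta$. Take $c=g=1$, standard Gaussian noise, and unit weights. The first action $\boldsymbol A_1=(a_1,\dots,a_K)$ depends only on parameters known to the algorithm. We may therefore choose $\boldsymbol\mu^*$ and the arrivals as functions of it. Since $\mathrm{Reg}_T\ge\mathrm{reg}_1$, it suffices to make $\mathrm{reg}_1$ exceed the right side of (6).

*Without (C1):* Take $K=2$, $\lambda=d=s=1$, $\boldsymbol\mu^*=(\frac12,\frac12)$, and $b\ge1$. Conditions (C2) and (C3) hold when $T$ is large, whatever $b$ and $\xi$ are. Label the queues so that $a_1\le a_2$, and let the arrivals always equal $(b,0)$.

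The action $(1,0)$ earns the largest possible reward and leaves the lengths $(b,1)$. Their variance is $(b-1)^2/4$ and their squared norm is $b^2+1$. The action $\boldsymbol A_1$ leaves $(b+1-a_1,1-a_2)$. Their variance is at least $b^2/4$, and their squared norm is at least $(b+\frac12)^2\ge b^2+\frac54$. Hence

$$\mathrm{reg}_1\ge(2b-1+\xi)/4 .$$

The right side of (6) contains neither $b$ nor $\xi$, so (6) fails when either is large.

For the other two cases, take $K\ge2$, $b=\frac12$, $\xi=1/K$, and zero arrivals. Then $\kappa=\frac12$, so (C1) holds. Pick $k$ with $a_k\le1/K$, set $\mu_k^*=d$, and set all other rewards to zero. Giving the whole capacity to queue $k$ has penalty at most $2$ by (1). Thus

$$\mathrm{reg}_1\ge d-2s-d/K\ge d/2-2s .$$

Whenever the first term of (6) is below $d/2$, a small enough $s>0$ therefore makes (6) fail.

*Without (C2):* Take $d=1$ and $\lambda=3$. Then $\Gamma\le T/3$, so (C3) holds. Since $\Gamma'\le T/(3K)$, the first term of (6) tends to zero as $K\to\infty$.

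*Without (C3):* Take $K=2$ and $\lambda=d^{-2}$ with $d\ge4$, so that (C2) holds. As $d\to\infty$, the first term of (6) is $O(\sqrt d\log d)$, which is eventually below $d/2$. ∎

## VII. Conclusion

We proved the $O(\sqrt T\log T)$ regret guarantee of QLBF-UCB from two deterministic comparisons, Hoeffding's inequality, and the standard estimates for a linear reward. The argument needs no bound on the queue lengths and reduces the fairness term to $O(\log^2T)$. It recovers the published inequality under three explicit conditions, none of which can be removed.

The cancellation in Lemma 1 relies on the penalty being quadratic. It would be interesting to find an equally short analysis for other fairness measures, or for a benchmark that plans beyond one slot.
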